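# The Price of Learning Sample-Adaptive Symmetry: Minimax Rates for Lipschitz Restoration Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a sample-adaptive equivariant network, a hypernetwork assigns to each image a conjugate of the rotation group of order $T$. The existing generalization bound for this design assumes that a correct hypernetwork is given in advance. We study how much of the gain survives when it must be learned. Our setting is regression of a Lipschitz restoration operator from $N$ noisy samples on a known image manifold of dimension $d\ge 8$, with a sampling density bounded above and below. The hypernetwork is any bounded measurable map that is constant on the orbits it selects. This property and the symmetry of the data and the operator may fail on a set of measure $\varepsilon\le 1/T$.

With the hypernetwork given, the minimax risk has order $(NT)^{-2/(d+2)}+N^{-2/(d+1)}$. With the hypernetwork unknown, there is a transition at polylogarithmic group order. If $T\log(1/\varepsilon)\le c\log N$, the risk has order $N^{-2/(d+2)}$ uniformly in $T$, as if there were no symmetry. If $T\ge(\log N)^\beta$ for a fixed $\beta>2$, the risk has the same order as with the hypernetwork given, although its capacity is unrestricted. For every $T$, a Lipschitz bound on the hypernetwork also restores the full gain, and without such a bound a polynomial-time estimator loses at most a factor $\log N$ in sample size.

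## 1. Introduction

Equivariant networks build a geometric symmetry into the architecture [3]. In image restoration, one training pair then informs the network about all of its transformed copies. A single group rarely suits a whole dataset, however. A change of viewpoint turns the rotations of a scene into conjugated rotations of its image, and the viewpoint varies between images.

Tan, Xie, Xu and Meng [1] address this with a hypernetwork that chooses a conjugated rotation group for each input, building on the learnable groups of [2]. They report improved restoration and prove a generalization bound whose leading term shrinks by $\sqrt T$ for groups of order $T$. That bound concerns an ideal hypernetwork fixed before the data are drawn. The authors point out that it does not cover joint training, and that comparing upper bounds does not order the actual risks.

The value of a *known* group is well understood [4, 5, 6, 7]. In particular, Tahmasebi and Jegelka [6] showed that a finite group multiplies the effective sample size by its order, while a continuous group lowers the dimension. There are also guarantees for discovering one *unknown* group shared by all inputs [8, 9, 10], and input-dependent invariances have been learned in practice [11]. To our knowledge, the minimax risk under an unknown input-dependent group has not been determined.

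Three questions therefore remain. (I) The unknown symmetry is now a function on the whole image space. Can learning it cost as much as it saves? (II) Must its capacity be restricted to retain the gain? (III) Can the gain be obtained efficiently?

We answer these questions for Lipschitz operators in the model of Section 2. Put

$$\varrho(N,T)=(NT)^{-2/(d+2)}+N^{-2/(d+1)}. \tag{1.1}$$

For dimension $d\ge8$ and symmetry error $\varepsilon\le 1/T$, this is the minimax rate with an ideal hypernetwork. Under the same conditions, our contributions are as follows.

- **Small groups lose the gain.** If $\varepsilon>0$ and $T\log(1/\varepsilon)\le c\log N$, the rate with an unknown hypernetwork is $N^{-2/(d+2)}$, with constants independent of $T$. The reason is that a function with random fine-scale structure, after a small perturbation, has a sample-adaptive symmetry by chance.
- **Large groups keep the gain.** If $T\ge(\log N)^\beta$ with $\beta>2$, the rate is $\varrho(N,T)$, with no logarithmic loss. This includes the full rotation group. The hypernetwork need not be continuous or belong to any class of finite complexity.
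- **Guarantees for every group order.** The rate is $\varrho(N,T)$ if the hypernetwork has a bounded Lipschitz constant. Without that assumption, a polynomial-time estimator achieves $\varrho(N/\log N,T)$ and tolerates approximate equivariance.

The main new tool is the refinement argument of Lemma 3.2. It shows that a small sample of orbits forces two candidate hypernetworks nearly to agree wherever their operators disagree. Its use of short fingerprints is inspired by the container method [12, 13] and by entropy bounds for perfect matchings [14]. The lower bound uses random greedy matching [15, 16, 17]. The efficient estimator applies aggregation of specialists [18], much as in multi-group learning [19].

Section 2 sets up the model. Section 3 measures the size of the equivariant hypothesis space, and Section 4 derives the minimax risks. Section 5 presents the efficient estimator. The lemmas are proved in the appendices.

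## 2. Mathematical Modeling

### 2.1 Restoration Operators on an Image Manifold

For $g\in SL_2(\mathbb R)$, let $\pi_g[r](y)=r(g^{-1}y)$. We consider degraded images $\pi_g[r_u]$, where $u$ describes the content and $g$ the viewpoint. Fix $\kappa>1$ and set

$$\Omega=[0,1]^k\times\{g\in SL_2(\mathbb R):\operatorname{cond}(g)\le\kappa\},\qquad d=k+3 .$$

We assume that this parametrization is injective and known, and identify an image with $x=(u,g)\in\Omega$. A matrix $A$ acts by $Ax=(u,Ag)$. Distances are Euclidean in $\mathbb R^{k+4}$. Let $\mu$ be the normalized product of Lebesgue and Haar measure on $\Omega$, and let $\|\cdot\|$ be the $L^2(\mu)$ norm.

Given orthonormal images $f_1,\dots,f_p$, we write a restoration operator as

$$\Phi\big[\pi_g[r_u]\big]=\pi_g\Big[\sum_{i=1}^p\psi_i(u,g)f_i\Big].$$

Then $\Phi$ commutes with $\pi_A$ at $x$ exactly when $\psi(Ax)=\psi(x)$. Since $\pi_g$ is an $L^2$ isometry, the squared restoration error equals the squared error in $\psi$. We therefore work with $\psi:\Omega\to\mathbb R^p$.

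### 2.2 Sample-Adaptive Symmetry Constraints

**Transformation groups.** Let $J_0=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$ and

$$\mathcal W=\{DJ_0D^{-1}:\det D=1,\ \operatorname{cond}(D)\le\kappa\}.$$

For $J\in\mathcal W$ we have $e^{tJ}=\cos t\,I+\sin t\,J$. Let $\mathbb A_T$ consist of the multiples of $2\pi/T$ modulo $2\pi$. We also allow $T=\infty$, in which case $\mathbb A_T$ is the whole circle and $1/T=0$. The groups of [1] are $G_J=\{e^{tJ}:t\in\mathbb A_T\}$.

**Definition 2.1 (Model).** Let $2\le T\le\infty$ and $\varepsilon\ge0$. A $(T,\varepsilon)$-model $M=(\psi,H,S,\nu)$ consists of a function $\psi:\Omega\to\mathbb R^p$, a Borel map $H:\Omega\to\mathcal W$ called the hypernetwork, a Borel set $S\subset\Omega$, and a probability measure $\nu$ on $\Omega$. With $\tau_t(x)=e^{tH(x)}x$, we require the following for all $t\in\mathbb A_T$.

- **(M1) Regularity.** $\psi$ is 1-Lipschitz, $|\psi|\le1$, $\kappa^{-1}\le d\nu/d\mu\le\kappa$, and $\mu(S)\ge1-\varepsilon$.
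- **(M2) Consistency.** $\tau_t(S)\subset S$, and $H\circ\tau_t=H$ on $S$.
- **(M3) Data symmetry.** $\tau_t$ preserves the restriction of $\nu$ to $S$.
- **(M4) Equivariance.** $\psi\circ\tau_t=\psi$ on $S$.

Condition (M2) is the orbit consistency assumed in [1], and $\varepsilon$ permits non-strict symmetry. The fixed choice $H=J_0$ and the viewpoint-following choice $H(u,g)=gJ_0g^{-1}$ both satisfy (M2) and (M3) with $S=\Omega$ and $\nu=\mu$.

The *$M$-orbit* of $x\in S$ is $G_{H(x)}x$. For $f\ge0$, let $\bar f(x)$ be the mean of $f(\tau_tx)$ over $t\in\mathbb A_T$. By (M1) and (M3),

$$\kappa^{-2}\int_S f\,d\mu\le\int_S\bar f\,d\mu\le\kappa^2\int_Sf\,d\mu . \tag{2.1}$$

When $f$ is the indicator of a set, we call $\bar f(x)$ the fraction of the orbit in that set.

### 2.3 Minimax Risk

We observe $N$ independent pairs $(x_n,Z_n)$, where $x_n\sim\nu$ and $Z_n=\psi(x_n)+\xi_n$ with independent standard Gaussian noise. Define

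$$R_N(T,\varepsilon)=\inf_{\hat\psi}\ \sup_M\ \mathbb E\|\hat\psi-\psi\|^2 ,$$

where the supremum runs over all $(T,\varepsilon)$-models. We write $R_N^{\rm ideal}$ when the estimator is also given $H$. We write $R_N^{\rm Lip}$ when $H$ is unknown but $\Lambda$-Lipschitz on $\Omega$, for a fixed $\Lambda$.

Constants $c,C>0$, including those implicit in $\asymp$, may depend on $k,p,\kappa$ and, where these appear, on $\Lambda,\beta,\gamma$. They never depend on $N$, $T$ or $\varepsilon$. We use three standard facts.

- **(F1)** For $0<a\le1$, the 1-Lipschitz maps on $\Omega$ bounded by 1 split into at most $\exp(Ca^{-d})$ classes of uniform diameter at most $a$ [20].
- **(F2)** If a class of functions bounded by 1 has a $\delta$-net of size $n$ in $L^2(\mu)$, some estimator has risk at most $C(\delta^2+N^{-1}\log n)$ over the class, for every $\nu$ as in (M1) [21].
- **(F3)** Suppose $n$ functions satisfy $|\psi|\le h$ and have pairwise distances at least $ch$. If $\nu=\mu$ and $\log n\ge C(1+Nh^2)$, every estimator has risk at least $c'h^2$ on one of them. This is Fano's inequality [22].

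## 3. Analysis of the Equivariant Hypothesis Space

For $0<h\le1$, put

$$T_h=\min(T,1/h),\qquad m(h)=h^{-d}/T_h .$$

Up to constants, $m(h)$ is the number of distinguishable orbits of a fixed group at resolution $h$. It satisfies

$$2^{d-1}m(h)\le m(h/2)\le2^dm(h).\tag{3.1}$$

Fix a Borel partition $\mathcal Q_h$ of $\Omega$ into *cells* of diameter at most $h$ and measure $\asymp h^d$. The Voronoi cells of a maximal $h/2$-separated set have these properties.

### 3.1 Rigidity for Large Groups

**Lemma 3.1 (Orbit Geometry).** *Let $x,x'\in\Omega$ and $J,J'\in\mathcal W$.*

*(a) The fraction of $G_Jx$ in any cell of $\mathcal Q_h$ is at most $C/T_h$.*

*(b) If $|J-J'|\ge Lh$ with $L\ge1$, the fraction of $G_Jx$ within distance $2h$ of $G_{J'}x'$ is at most $C(1/L+1/T)$.*

For a model, write $\zeta=(H,\psi)$ and use the norm $|(J,v)|=\max(|J|,|v|)$. Primes refer to a second model. A finite family $\mathcal F$ of models is **$(a,\lambda,\eta)$-coherent** if every pair in it satisfies

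$$\mu\{|\psi-\psi'|>a,\ |\zeta-\zeta'|>\lambda\}\le\eta .$$

Every family is $(a,\lambda_0,0)$-coherent for a constant $\lambda_0\ge2$. The *cost* of passing to a nonempty subfamily $\mathcal F'$ is $\log(|\mathcal F|/|\mathcal F'|)$.

**Lemma 3.2 (Refinement).** *Let $\mathcal F$ be an $(a,\lambda,\eta)$-coherent family of $(T,\varepsilon)$-models, where $0<a\le\min(1,\lambda)$. Let $0<\theta\le1$ with $\theta\ge\varepsilon$. Each of the following holds for all pairs in some subfamily of cost at most*

$$C\Big(1+\frac{m(a)}{\theta^3L}\Big)\log^2\frac{2\lambda}{a\theta}.\tag{3.2}$$

*(i) For any given finite $L$ with $2\le L\le T$,*
$$\mu\{|\psi-\psi'|>2a,\ |H-H'|>La\}\le3\eta+C_0\theta .$$

*(ii) With $L=1$,*
$$\mu\{|\psi-\psi'|>2a\}\le3\eta+C_0\theta .$$

*Here $C_0$ depends only on $k,p,\kappa$.*

Applying (ii) directly would lose logarithmic factors. We first apply (i) repeatedly to shrink $\lambda$. The factor $1/L$ in (3.2) makes these preliminary steps inexpensive.

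**Theorem 3.3 (Entropy Bound).** *Let $d\ge8$, $\varepsilon\le1/T$ and $0<\gamma\le1/2$. For small $\delta>0$, every finite family of $(T,\varepsilon)$-models has a subfamily in which all pairs satisfy $\|\psi-\psi'\|\le C\delta$, at cost at most*

$$C\,m(\delta)\Big(1+\frac{\log^2(1/\delta)}{T_\delta^{\,1-\gamma}}\Big).\tag{3.3}$$

*If the models share one hypernetwork, or if all their hypernetworks are $\Lambda$-Lipschitz, the cost is at most $Cm(\delta)$.*

*Proof.* Write $\ell=\log(1/\delta)$ and $a_j=2^j\delta$. Let $j_*$ be the least integer with $2^{dj_*}\ge T_\delta$. For small $\delta$ we have $a_{j_*}\le1$. By (F1), at cost $Cm(\delta)$ we may assume that $|\psi-\psi'|\le a_{j_*}$ everywhere, for all pairs.

We now arrange, by downward induction on $j$, that all pairs satisfy

$$\mu\{|\psi-\psi'|>a_j\}\le5C_0\,5^{-j}.\tag{3.4}$$

This already holds for $j\ge j_*$. Fix $0\le j<j_*$ and assume it for all larger indices.

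*The refinements.* Let $B=2^{(d+6)/\gamma}$, and let $i_*\ge0$ be the largest integer with $B^{i_*}\le T_\delta$. For $i=i_*,\dots,0$, apply Lemma 3.2 with

$$a=b_i:=2^{-i-1}a_j,\qquad \theta=\theta_i:=5^{-j}4^{-i},\qquad L=B^i .$$

We use part (i) when $i\ge1$ and part (ii) when $i=0$. Both $5^j$ and $4^i$ are at most $T_\delta^{1/2}$, so $\theta_i\ge\varepsilon$.

Initially the family is $(b_{i_*},\lambda_0,\eta_{i_*})$-coherent with $\eta_{i_*}=0$. For $i\ge1$ we have $B^ib_i\ge a_{j+2i}$. Part (i) and the induction hypothesis thus show that after step $i$ the family is $(b_{i-1},B^ib_i,\eta_{i-1})$-coherent, where

$$\eta_{i-1}=3\eta_i+C_0\theta_i+5C_0\,5^{-j-2i}.$$

After step 0, the left side of (3.4) is at most

$$C_05^{-j}\Big(\sum_{i\ge0}(3/4)^i+5\sum_{i\ge1}(3/25)^i\Big)<5C_0\,5^{-j}.$$

This completes the induction.

*The cost.* By (3.1), the choice of $B$, and $d\ge8$,

$$\frac{m(b_i)}{\theta_i^3B^i}\le C\,m(\delta)\Big(\frac{125}{128}\Big)^jB^{-(1-\gamma)i}.$$

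The logarithm in (3.2) is $O(i+j+1)$ for $i<i_*$ and $O(\ell)$ for $i=i_*$. Also $B^{i_*}>T_\delta/B$. Summing over $i$ and $j$ gives (3.3). The terms 1 in (3.2) contribute only $O(\ell^4)\le Cm(\delta)$.

*The diameter.* By (3.4),

$$\|\psi-\psi'\|^2\le\delta^2+5C_0\sum_{j\ge0}a_{j+1}^25^{-j}\le C\delta^2 .$$

*The two special cases.* If the hypernetwork is shared, then $|\zeta-\zeta'|=|\psi-\psi'|$. If the hypernetworks are $\Lambda$-Lipschitz, first replace each $\psi$ by $c(\psi,H)$. For small $c$ this is a model with $p+4$ outputs, and $|\zeta-\zeta'|\le C|\psi-\psi'|$ for the new functions.

In both cases, (3.4) at index $j+2$ makes the family $(b_0,Ca_{j+2},5C_05^{-j-2})$-coherent. Step 0 alone then gives (3.4) at index $j$, with a logarithm of size $O(j+1)$. The total cost is $Cm(\delta)$. ∎

The theorem bounds the number of distinguishable operators. It places no bound on the number of hypernetworks and does not require $H$ to be identifiable.

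### 3.2 Flexibility for Small Groups

A hypergraph is *linear* if two distinct edges share at most one vertex. We need the following form of the classical nibble theorem, with explicit dependence on the edge size.

**Lemma 3.4 (Matching).** *There is an absolute constant $C$ with the following property. Let $T\ge2$ and $0<\sigma\le1/2$. Suppose that a linear $T$-uniform hypergraph on $n$ vertices has all degrees in $[\Delta-\Delta^{2/3},\Delta+\Delta^{2/3}]$, where $\Delta\ge\max\{\sigma^{-CT},(\log n)^C\}$. Then it has a matching that misses at most $\sigma n$ vertices.*

We use the coordinates $(u,\phi,z_1,z_2)$ defined by

$$g=e^{\phi J_0}\begin{pmatrix}z_1&z_2\\0&1/z_1\end{pmatrix},\qquad z_1>0.\tag{3.5}$$

In these coordinates $\mu$ is a multiple of Lebesgue measure, and ordinary rotations translate $\phi$. Fix a small square about $z=(1,0)$ on which $\operatorname{cond}(g)<\kappa$.

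The *bump* of a coordinate cube is the distance to the complement of the cube, multiplied by a small fixed constant. We choose the constant so that signed sums of disjointly supported bumps, each moved by some $e^{tJ}$, are 1-Lipschitz. This is possible because the maps $e^{tJ}$ are uniformly bi-Lipschitz.

**Theorem 3.5 (Symmetry by Chance).** *There is $c>0$ such that the following holds for small $h$. If $0<\varepsilon\le1/2$ and $T\log(1/\varepsilon)\le c\log(1/h)$, there are at least $\exp(ch^{-d})$ distinct $(T,\varepsilon)$-models with $\nu=\mu$, $|\psi|\le h$ and pairwise distances $\|\psi-\psi'\|\ge ch$. Their hypernetworks take finitely many values, all within $\sqrt h$ of $J_0$.*

*Proof.* We use only the first output coordinate. Let $\sigma=c_1\varepsilon$ for a small constant $c_1$, and let $q=\lfloor h^{-1/10}\rfloor$. By reducing $c$, we can ensure that $\sigma^{-T}\le q^{c'}$ for any prescribed $c'>0$. In particular, $T$ and $1/\sigma$ are at most $q^{c'}$.

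Put $t_l=\pi l/T$ for $0\le l<T$. We will obtain invariance under the groups $\{\pm e^{t_lJ}\}$, which contain $G_J$.

*Step 1: vertices.* Consider the box in which $u\in[0,1]^k$, $0\le\phi<\pi/T$, and $z$ lies in the fixed square. Fill at least half of it with disjoint cubes of side $q^2h$, called blocks. Divide each block into cubes $Q_w$ of side $h$, indexed by $w\in(\mathbb Z/q^2\mathbb Z)^d$.

A vertex $(l,w)$ of a block represents the set $\pm e^{t_lJ_0}Q_w$. These sets are disjoint. Over all blocks there are $n_0\asymp h^{-d}$ vertices.

*Step 2: edges.* Let

$$J(y)=\begin{pmatrix}0&-e^y\\e^{-y}&0\end{pmatrix},\qquad A_l(y)=e^{-t_lJ_0}e^{t_lJ(y)}.$$

For small $y$ we have $J(y)\in\mathcal W$. On a fixed block, Taylor's formula in the coordinates (3.5) gives

$$A_l(y)x=x+yV_l+O(y^2+|y|q^2h).\tag{3.6}$$

Here $V_l$ is the coordinate form of the tangent vector $\sin t_l\,e^{-t_lJ_0}J'(0)g$ at the center of the block. Its $u$ components vanish, and $V_0=0$. Since $|\sin t\,e^{-it}-\sin t'e^{-it'}|=|\sin(t-t')|$, we can choose $K=CT$ so that $K|V_l-V_{l'}|_\infty\ge5$ whenever $l\ne l'$.

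Apply the pigeonhole principle to the fractional parts of $(jKV_l)_{l<T}$ for $0\le j\le q$, and subtract the smallest index in the largest class. This gives a set $\mathcal J\subset\{0,\dots,q\}$ of size at least $q(\sigma/2)^{3T}$ and integer vectors $n_l(j)$ such that

$$|jKV_l-n_l(j)|_\infty\le\sigma\qquad(j\in\mathcal J,\ 0\le l<T).\tag{3.7}$$

For each $w$ and $j\in\mathcal J$, form the edge $\{(l,w+n_l(j)):0\le l<T\}$. Every vertex has degree $|\mathcal J|$.

This hypergraph is linear. Suppose edges with indices $j,j'$ share vertices in two layers $l,l'$. Then $n_l(j)-n_{l'}(j)$ and $n_l(j')-n_{l'}(j')$ agree modulo $q^2$. Their entries are $O(Tq)$, so they are equal. By (3.7) and the choice of $K$, we get $j=j'$, and the edges coincide.

*Step 3: random signs.* Give the vertices independent uniform signs $\omega$, and keep only the edges whose signs all agree. By linearity, each degree is binomial with mean $\Delta=2^{1-T}|\mathcal J|\ge\sqrt q$. Chernoff's inequality shows that, for at least half of all $\omega$, every degree in every block is within $\Delta^{2/3}$ of its mean.

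For such $\omega$, Lemma 3.4 gives a matching that misses at most a fraction $\sigma$ of the vertices. Discard the edges that wrap around modulo $q^2$. They cover a fraction at most $CT/q\le\sigma$.

*Step 4: the model.* For a remaining edge with parameters $(w,j)$, let $J=J(jKh)$. Let $Q_w^-$ be the cube concentric with $Q_w$ of side $(1-6\sigma)h$. The error in (3.6) is at most $CT^2q^3h^2\le\sigma h$. Together with (3.7), this shows that $\pm e^{t_lJ}Q_w^-$ lies in the set represented by the $l$-th vertex of the edge. All these sets are therefore disjoint.

On them, set $H=J$, and let $\psi(\pm e^{t_lJ}x)$ be the bump of $Q_w^-$ at $x$ times the sign of the edge. Elsewhere set $H=J_0$ and $\psi=0$. Let $S$ consist of these moved cubes and all points outside the vertex sets.

Conditions (M2) and (M4) hold by construction. Condition (M3) holds because $\tau_t$ is a fixed left translation on each invariant piece. Moreover, $\mu(\Omega\setminus S)\le C\sigma\le\varepsilon$ and $|J-J_0|\le CTqh\le\sqrt h$.

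*Step 5: separation.* Let $\psi_\omega^0$ place the bump of $Q_w^-$, moved by $\pm e^{t_lJ_0}$, on every vertex $(l,w)$ with sign $\omega(l,w)$. The constructed function satisfies $\|\psi-\psi^0_\omega\|\le C\sqrt\sigma\,h$.

The admissible sign vectors form at least half of $\{\pm1\}^{n_0}$. Greedy selection gives $e^{cn_0}$ of them with pairwise Hamming distance at least $n_0/4$. The corresponding functions $\psi_\omega^0$ are $ch$-separated. For small $c_1$, so are the constructed functions, after reducing $c$. ∎

The signs in this construction are drawn without reference to any group. The hypernetwork is fitted to them afterwards, using only slight distortions of the ordinary rotations.

## 4. Risk and Generalization Analysis

**Theorem 4.1 (Price of Learning the Hypernetwork).** *Let $d\ge8$ and $\beta>2$. There are $c>0$ and $N_0$ such that the following hold for all $N\ge N_0$, $2\le T\le\infty$ and $0\le\varepsilon\le1/T$.*

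*(a) With an ideal or a Lipschitz hypernetwork,*
$$R_N^{\rm ideal}(T,\varepsilon)\asymp R_N^{\rm Lip}(T,\varepsilon)\asymp\varrho(N,T).$$

*(b) If $\varepsilon>0$ and $T\log(1/\varepsilon)\le c\log N$, then*
$$R_N(T,\varepsilon)\asymp N^{-2/(d+2)}.$$

*(c) If $T\ge(\log N)^\beta$, then*
$$R_N(T,\varepsilon)\asymp\varrho(N,T).$$

*Proof.* Let $\delta$ solve $N\delta^2=m(\delta)$. Then $\delta^2\asymp\varrho(N,T)$, and $N^{-1/(d+1)}\le\delta\le N^{-1/(d+2)}$.

*Upper bounds in (a) and (c).* Apply Theorem 3.3 to models whose functions $\psi$ are more than $C\delta$ apart. The resulting subfamily has one member, so the cost bounds the logarithm of the size of the original family. A maximal separated set is a net.

In (a), this gives a $C\delta$-net of log-size $Cm(\delta)$. In (c), choose $\gamma=\min\{1/2,\,1-2/\beta\}$. The bracket in (3.3) is then bounded, and we obtain the same estimate. By (F2), the risk is at most $C\delta^2$.

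*Lower bounds in (a) and (c).* Take $H=J_0$, $S=\Omega$, $\nu=\mu$ and $h=c_2\delta$. If $Th\le1$, place $\asymp h^{-d}/T$ disjoint bumps of width $h$ in the sector $0\le\phi<2\pi/T$, and extend them periodically. If $Th>1$, use $\asymp h^{1-d}$ bumps in $(u,z)$ that are constant in $\phi$.

In either case, choosing signs at large Hamming distance gives $e^{cm(h)}$ models with $|\psi|\le h$ and separation $ch$. For small $c_2$, (F3) gives risk at least $c\delta^2$.

*Part (b).* Apply Theorem 3.5 with $h=c_2N^{-1/(d+2)}$, and then (F3). The matching upper bound follows from (F1) and (F2), without using symmetry. ∎

Thus the ratio $R_N/R_N^{\rm ideal}$ has order $T^{2/(d+2)}$ in regime (b) and order one in regime (c). For example, take $\varepsilon=1/T$. Learning the hypernetwork costs the entire factor $T$ in effective sample size when $T\le c\log N/\log\log N$, and only a constant factor when $T\ge(\log N)^\beta$.

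**Remark 1 (Role of the Symmetry Error).** The exceptional set alone does not explain the loss in (b). By (a), an estimator that knows $H$ obtains the full gain with the same $\varepsilon$. For fixed $T$, part (b) allows $\varepsilon$ to be as small as $N^{-c/T}$.

**Remark 2 (Relation to the Ideal Hypernetwork Bound).** The bound in [1] concerns a fixed architecture with a fixed hypernetwork, so (b) does not contradict it. Part (b) shows that, for Lipschitz operators, a gain growing with the group order does not follow from consistency and approximate data symmetry alone. Parts (a) and (c) give two sufficient additions: a Lipschitz bound on the hypernetwork, or a large enough group.

## 5. Estimator Design Based on Theoretical Guidance

The estimators in Section 4 aggregate exponentially large nets. We now give an efficient estimator that treats each candidate orbit as a separate predictor. It handles output coordinates separately, so we take $p=1$.

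Set $h^2=\varrho(N/\log N,T)$. A *region* is either one cell of $\mathcal Q_h$, or the union of the cells within distance $h$ of $G_Jx$, where $(x,J)$ ranges over a $ch$-net of $\Omega\times\mathcal W$. An *expert* is a pair $(O,v)$ of a region and a value $v\in h\mathbb Z\cap[-1,1]$. There are at most $Ch^{-d-3}\le CN^2$ experts.

Give every expert weight one. For $n=1,\dots,N$, do the following.

1. Define $\psi_n(x)$ as the weighted mean of $v$ over the experts with $x\in O$.
2. Multiply the weight of each expert with $x_n\in O$ by
$$\exp\Big(\tfrac1{18}\big[(Z_n-\psi_n(x_n))^2-(Z_n-v)^2\big]\Big).$$

Return $\hat\psi=N^{-1}\sum_n\psi_n$. For fixed $k,p,\kappa$, the number of operations is polynomial in $N$.

**Theorem 5.1 (Efficient Estimation under Approximate Equivariance).** *Let $N$ be large, and assume (M1)–(M3) with $\varepsilon\le1/T$. For $x\in S$, put $\operatorname{osc}(x)=\sup_t|\psi(\tau_tx)-\psi(x)|$. Then*

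$$\mathbb E\|\hat\psi-\psi\|^2\le C\varrho(N/\log N,T)+C\int_S\operatorname{osc}^2\,d\mu .$$

*Proof.* Condition on the past and on $x_n$. For an expert with $x_n\in O$, put $b=v-\psi_n(x_n)$ and $y=b\,(\psi(x_n)-\psi_n(x_n))/9$. Then $|y|\le4/9$ and $y^2\le4b^2/81$. The expected weight multiplier is

$$\exp(y-4b^2/81)\le e^{y-y^2}\le1+y.$$

The weighted sum of the numbers $y$ is zero, by the definition of $\psi_n$. Hence the total weight is a supermartingale. By Jensen's inequality, the expected logarithm of each final weight is at most $C\log N$. Expanding this logarithm and using convexity gives, for every expert,

$$\mathbb E\int_O(\hat\psi-\psi)^2d\nu\le\int_O(v-\psi)^2d\nu+\frac{C\log N}{N}.\tag{5.1}$$

Let $e(x)$ be the $\mu$-average of $\mathbb E(\hat\psi-\psi)^2$ on the cell of $x$. For $x\in S$, there is an expert whose region contains the orbit of $x$, has measure at most $C/m(h)$, and satisfies $|\psi-v|\le Ch+\operatorname{osc}(x)$ throughout. Lemma 3.1(a) and (5.1) give

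$$\bar e(x)\le Cm(h)\int_Oe\,d\mu\le C\Big(h^2+\operatorname{osc}(x)^2+\frac{m(h)\log N}{N}\Big).$$

By (2.1), integrating this inequality bounds $\int_Se\,d\mu$.

The single-cell experts give $e\le C(h^2+h^{-d}N^{-1}\log N)$ everywhere. Since $\varepsilon h^{-d}\le m(h)$, the complement of $S$ contributes at most $C(h^2+m(h)N^{-1}\log N)$. Finally, $m(h)N^{-1}\log N\le h^2$. ∎

Under (M4) the last term of the theorem vanishes. The estimator then has risk $o(N^{-2/(d+2)})$ as soon as $T/\log N\to\infty$. For $\varepsilon=1/T$, this and Theorem 4.1(b) locate the onset of a gain to within a factor $\log\log N$.

## 6. Conclusions

For Lipschitz restoration operators in our model, the value of an unknown sample-adaptive symmetry depends on how the group order compares with $\log N$. A hypernetwork that selects small groups can fit random structure, and the factor $T$ in effective sample size is lost. Large groups constrain the operator strongly enough that an unrestricted hypernetwork costs only a constant factor.

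Several questions remain open. We have not determined the exact rate between regimes (b) and (c), or whether (b) holds with $\varepsilon=0$. The efficient estimator loses a logarithm. The assumption $d\ge8$ is needed only for the summation in Theorem 3.3. Smoother operators, unknown image manifolds and gradient-based training are outside the present analysis.

## Appendix A. Proof of Lemma 3.1

All the orbits considered lie in a fixed compact subset of $\mathbb R^k\times SL_2(\mathbb R)$. The matrices $I$ and $J$ are orthogonal and have norm at least one. Thus $|e^{tJ}x-e^{t'J}x|\ge c|e^{it}-e^{it'}|$. A cell therefore contains a fraction at most $C(h+1/T)$ of the orbit, which proves (a).

For (b), we first claim that

$$\operatorname{dist}(J,\operatorname{span}\{I,J'\})\ge c|J-J'|.\tag{A.1}$$

Both $J$ and $J'$ are traceless, so we may write $J=bJ'+V$ with $|V|$ equal to this distance. By compactness it suffices to treat small $V$. Taking determinants gives $|b|=1+O(|V|)$. The sign of $b$ is positive, because the $J_0$ components of $J$ and $J'$ are at least one. Hence $|J-J'|\le C|V|$.

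If the orbits never come within $2h$, there is nothing to prove. Otherwise, move their base points so that $|x-x'|\le2h$. Then

$$e^{tJ}g=e^{tJ'}g'+\sin t\,(J-J')g'+O(h).$$

The matrix part of the second orbit lies in the plane $\operatorname{span}\{I,J'\}g'$. By (A.1), a point of the first orbit within $2h$ of it must satisfy $|\sin t|\le C/L$. The fraction of such $t$ is at most $C(1/L+1/T)$. ∎

## Appendix B. Proof of Lemma 3.2

We prove (i) and then indicate the changes for (ii). Put $h=a/10$ and $m=m(h)\asymp m(a)$.

Fix a maximal $c_3h$-separated subset of $\mathcal W\times\{|v|\le1\}$, and a Borel rule for rounding to a nearest point of this net. Choose $c_3\le1/2$ so small that changing $J$ by at most $2c_3h$ moves $e^{tJ}x$ by at most $h$, for all $t$ and $x\in\Omega$. A ball of radius $3\lambda$ contains at most $(C\lambda/a)^{p+4}$ net points.

**Step 1: localization.** Fix a reference member of $\mathcal F$, with map $\zeta_0$. For each $M\in\mathcal F$, let

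$$U_M=\{x\in S:|\zeta(x)-\zeta_0(x)|\le2\lambda\}.$$

Let $U_M^*$ consist of the points of $U_M$ whose $M$-orbit has a fraction at least $\theta$ in $U_M$. By (2.1), $\mu(U_M\setminus U_M^*)\le C\theta$.

For a pair $M,M'$, put $E=\{|\psi-\psi'|>2a\}$ and

$$E^*=\{x\in E\cap U_M^*\cap S':|\zeta(x)-\zeta'(x)|\le\lambda\}.$$

We claim that

$$\mu(E\setminus E^*)\le3\eta+C\theta.\tag{B.1}$$

Remove the exceptional sets for the three pairs formed by $M$, $M'$ and the reference model. At a remaining point of $E$, we have $|\zeta-\zeta'|\le\lambda$. One of $\psi,\psi'$ differs from the reference function by more than $a$, so one of $\zeta,\zeta'$ is within $\lambda$ of $\zeta_0$. Hence $|\zeta-\zeta_0|\le2\lambda$. Removing also the complements of $S$ and $S'$, and the set $U_M\setminus U_M^*$, proves (B.1).

**Step 2: fingerprints.** Draw independent anchors $x_1,\dots,x_n$ from $\mu$, where

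$$n=\Big\lceil\frac{C_1m}{\theta^3L}\log\frac{2\lambda}{a\theta}\Big\rceil .$$

The fingerprint of $M$ records the rounded value of $\zeta(x_i)$ if $x_i\in U_M$, and a blank otherwise. There are at most $(C\lambda/a)^{(p+4)n}$ fingerprints. We call the $M$-orbits of the anchors in $U_M$ *recorded*.

If $M$ and $M'$ have the same fingerprint, their orbits through such an anchor are within $h$ of each other pointwise. The constant values on these orbits also differ by at most $h$. Thus

$$|\psi-\psi'|\le2h\quad\text{on every recorded orbit of }M.\tag{B.2}$$

**Step 3: conflict sets.** For $x\in\Omega$ and a net point $(J,v)$, define

$$Y_M(x,J,v)=\big\{y\in U_M^*:\operatorname{dist}(y,G_Jx)\le2h,\ |\psi(y)-v|>a,\ |H(y)-J|\ge La/4\big\}.$$

Denote this set by $Y$. It does not depend on the anchors. By Lemma 3.1(b) and $L\le T$, every $M$-orbit has a fraction at most $C/L$ in $Y$. By (2.1), the union of the orbits with positive fraction in $Y$ has measure at least $cL\mu(Y)$.

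Each of these orbits has a fraction at least $\theta$ in $U_M$. Applying (2.1) again, one anchor produces a recorded orbit with positive fraction in $Y$ with probability at least $c\theta L\mu(Y)$.

Call $Y$ *missed* if no anchor does so, and *large* if $\mu(Y)\ge\theta^2/m$. A large set is missed with probability at most $\exp(-cn\theta^3L/m)$. Call $x$ *bad for $M$* if $Y_M(x,J,v)$ is large and missed for some net point within $2\lambda$ of $\zeta(x)$. For large $C_1$, a union bound over these net points shows that each $x$ is bad with probability at most $\theta/2$.

By Markov's inequality and averaging over $\mathcal F$, we can fix the anchors so that at least half of the models have a bad set of measure at most $\theta$. Among these models, keep a largest class with a common fingerprint. The cost is at most (3.2).

**Step 4: comparing two retained models.** Let $X$ be the set of $x\in E^*$ that are not bad for $M$ and satisfy $|H(x)-H'(x)|>La$. By (B.1), it suffices to show that $\mu(X)\le C\theta$.

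Let $Q(x)\in\mathcal Q_h$ be the cell of $x$. Set $F=0$ outside $X$, and for $x\in X$ put

$$F(x)=\frac{\mu\{y\in X\cap Q(x):|H(y)-H'(x)|>La/3\}}{\mu(Q(x))}.$$

For independent uniform points $y_1,y_2,y_3$ of $X\cap Q$,

$$La<|H(y_1)-H'(y_2)|+|H'(y_2)-H(y_3)|+|H(y_3)-H'(y_1)|.$$

The three terms have the same distribution, so each exceeds $La/3$ with probability at least $1/3$. The Cauchy–Schwarz inequality gives

$$\int F\,d\mu\ge\frac13\sum_Q\frac{\mu(X\cap Q)^2}{\mu(Q)}\ge\frac{\mu(X)^2}{3}.\tag{B.3}$$

For an upper bound, consider the $M'$-orbit of a point $x\in X$. Round $\zeta'(x)$ to $(J,v)$, which is within $2\lambda$ of $\zeta(x)$, and put $Y=Y_M(x,J,v)$. Every $y\in Y$ is within $3h$ of this orbit. Hence $|\psi'(y)-v|\le4h$, and so $|\psi(y)-\psi'(y)|>6h$. By (B.2), $Y$ is missed. Since $x$ is not bad, $\mu(Y)<\theta^2/m$.

Now let $x'\in X$ lie on the same $M'$-orbit. Every point $y$ counted in $F(x')$ belongs to $Y$, because $y\in U_M^*$ and

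$$\operatorname{dist}(y,G_Jx)\le2h,\qquad|\psi(y)-v|>2a-2h>a,\qquad|H(y)-J|>La/3-h\ge La/4 .$$

By Lemma 3.1(a), the mean of $F$ on the orbit is therefore at most

$$\sum_Q\frac{C}{T_h}\,\frac{\mu(Y\cap Q)}{\mu(Q)}\le Cm\,\mu(Y)\le C\theta^2 .$$

On orbits that avoid $X$, the mean is zero. Applying (2.1) to $M'$ gives $\int F\,d\mu\le C\theta^2$. With (B.3), this proves (i).

For (ii), take $L=1$ and delete the inequalities involving $H$ from the definitions of $Y$, $X$ and $F$. The bound $C/L$ in Step 3 is then trivial, and (B.3) follows directly from the Cauchy–Schwarz inequality. The rest is unchanged. ∎

## Appendix C. Proof of Lemma 3.4

We follow the martingale analysis of random greedy matching, as in [17]. Repeatedly select a uniformly random remaining edge, and delete its vertices and all edges that meet them. After $i$ steps, put

$$s_i=1-\frac{iT}{n},\qquad\Delta_i=\Delta s_i^{T-1},\qquad\rho_i=\frac{T^2}{ns_i},\qquad\eta_i=\Delta^{-1/4}s_i^{-KT},$$

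where $K$ is a large absolute constant. Let $X_v(i)=\deg_i(v)/\Delta_i$. From the step that deletes $v$ onward, we leave $X_v$ unchanged. Stop when $s_i<\sigma$, or when a remaining vertex has $|X_v(i)-1|>\eta_i$.

Linearity gives $n\ge\Delta/2$. If the constant in the lemma is large compared with $K$, then before stopping,

$$\Delta_i\ge\Delta^{0.9},\quad\rho_i\le\Delta^{-0.85},\quad\eta_i\le\tfrac14,\quad T\le\Delta^{0.05},\quad\sum_i\rho_i\le CT\log\frac2\sigma\le\Delta^{0.05}.$$

At such a step there are $ns_i\Delta_i(1+O(\eta_i))/T$ edges, and this number is positive. By linearity, an edge $e\ni v$ meets exactly $\sum_{w\in e\setminus\{v\}}(\deg_i(w)-1)$ edges that avoid $v$. The expected loss of degree at $v$, counted only when $v$ survives, is thus

$$\deg_i(v)\,\frac{T(T-1)}{ns_i}\,(1+O(\eta_i)).$$

The vertex survives with probability $1-O(\rho_i)$, and

$$\frac{\Delta_i}{\Delta_{i+1}}=1+\frac{T(T-1)}{ns_i}\,(1+O(\rho_i)).$$

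The leading terms cancel. Hence the increment of $X_v$ has conditional mean $O(\rho_i\eta_i)$ and conditional mean absolute value $O(\rho_i)$.

A surviving vertex loses at most $T$ edges in one step, so the increments are $O(\Delta^{-0.8})$. Their total conditional variance is $O(\Delta^{-3/4})$. Freedman's inequality [23] says that a martingale with increments bounded by $b$ and total conditional variance at most $V$ ever deviates by $y$ with probability at most $2\exp(-y^2/(2V+2by))$. The martingale part of $X_v$ therefore exceeds $\Delta^{-1/3}$ in absolute value with probability at most $2\exp(-c\Delta^{1/12})$. Since $\Delta\ge(\log n)^C$, with positive probability this happens for no vertex.

Finally, $\eta_{i+1}-\eta_i\ge K\rho_i\eta_i$. For large $K$, the accumulated drift up to step $i$ is at most $\eta_i/2$. On the event just described,

$$|X_v(i)-1|\le2\Delta^{-1/3}+\eta_i/2<\eta_i .$$

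The process therefore stops only when $s_i<\sigma$, and the selected edges form the required matching. ∎
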